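# Optimality of the Fast Möbius Transforms among Addition-Only Algorithms: a Tournament Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimality theorem of Kennes and Smets concerns a finite poset in which every upper bounded subset has a least upper bound. It says that an algorithm which computes the Möbius transform of the poset by copying and adding needs at least as many additions as there are covering pairs. In particular, the fast Möbius transforms of $(\wp\Omega,\subseteq)$ are optimal among such algorithms. This note proves the full theorem by a single injection. The algorithm is read as a knockout tournament, and each covering pair $(x,y)$ is sent to a match in which $x$ is the loser and $y$ is the least upper bound of the loser and the winner.

## 0. Introduction and motivations

Let $\Omega$ have $n\ge 1$ elements, and let $\wp\Omega$ be the set of its subsets. In Dempster-Shafer theory one passes from masses $m:\wp\Omega\to\mathbf R$ to beliefs by

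$$\mathrm{bel}_m(Y)=\sum_{\emptyset\ne X\subseteq Y} m(X).$$

The fast Möbius transform of [Kennes-Smets 90] obtains all these sums with $n2^{n-1}-n$ additions, or with $n2^{n-1}$ if the term $X=\emptyset$ is included. The main result of that paper is that no *M-algorithm*, that is, no fixed scheme of copies and additions, does better. It follows from a lower bound for posets, Theorem 7 there. The paper refers to a separate work for its proofs, and the lower bound was later published in [Kennes 92].

Section 1 below describes the algorithms, section 2 checks the fast transforms, and section 3 counts their additions. These three sections contain known material and are included for completeness. The new proof occupies two paragraphs of section 4. Section 5 applies it to the transforms of Dempster-Shafer theory. No outside result is used.

The simplest earlier proof known to me is that of [Boyar-Find 15, section 6], which its authors describe as simpler and more direct than Kennes's. It treats only the Boolean lattice, by induction on $n$. The gates are split into three classes with the help of a substitution of zero for half the inputs. Two classes are bounded by the induction hypothesis, and the third by a rank argument. Boyar and Find also report a similar, independent bound in [Selezneva 13]. I have not seen the proofs of Kennes and Selezneva, and rely on this account of them.

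The present proof needs no induction on the poset, no elimination of gates and no rank. It covers all the posets of the original theorem. Its starting point is the classical observation that a knockout tournament can be counted by its losers [Knuth 98, section 5.3.3]. The additional step is that a least upper bound recovers the covering pair from the match.

## 1. Graphs, algorithms and paths

A *graph* $G:S\to T$ between finite sets is a subset of $S\times T$. Its *Möbius transform*, now often called its zeta transform, is

$$M^G:\mathbf R^S\to\mathbf R^T,\qquad (M^Gf)(t)=\sum_{s\,:\,(s,t)\in G}f(s).$$

**Definition 1.** An *M-algorithm* $A$ is a sequence of graphs

$$S_0\xrightarrow{G_1}S_1\xrightarrow{G_2}\cdots\xrightarrow{G_k}S_k .$$

It *computes* $M^{G_k}\circ\cdots\circ M^{G_1}$.

We draw $A$ on disjoint copies of $S_0,\dots,S_k$, with one *arrow* for each pair in each $G_i$. The vertices of the first copy are the *inputs*, and those of the last are the *outputs*. Every vertex other than an input holds the sum of the values of its predecessors. We say that $u$ *reaches* $v$ if there is a directed path, possibly of length zero, from $u$ to $v$.

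**Lemma 1.** *$A$ computes $M^G$, where $G:S_0\to S_k$, if and only if the number of paths from input $s$ to output $t$ is $1$ for $(s,t)\in G$ and $0$ otherwise.*

*Proof.* Put $1$ at input $s$ and $0$ at the other inputs. The value at a vertex is then the number of paths to it from input $s$, since the two quantities agree at the inputs and obey the same addition rule. By linearity, it suffices to compare $A$ and $M^G$ on these assignments. ∎

## 2. The fast Möbius transforms

Write $\Omega=\{a_1,\dots,a_n\}$, in any order, and put

$$H_i=\{(X,Y)\in\wp\Omega\times\wp\Omega \mid Y=X\ \text{ or }\ Y=X\cup\{a_i\}\}.$$

There are three fast transforms, all based on a scheme that goes back to [Yates 37]:

- $F$ is the sequence $(H_1,\dots,H_n)$;
- $F_{\rm bel}$ is obtained from $F$ by deleting the arrows with source $\emptyset$;
- $F_Q$ is obtained from $F$ by replacing every set by its complement.

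Let $B=\{(X,Y)\in\wp\Omega\times\wp\Omega\mid \emptyset\neq X\subseteq Y\}$. Thus $M^B$ turns masses into beliefs, and $M^{\supseteq}$ turns masses into commonalities.

**Theorem 1.** *$F$, $F_{\rm bel}$ and $F_Q$ compute $M^{\subseteq}$, $M^B$ and $M^{\supseteq}$ respectively.*

*Proof.* Along a path of $F$ no element is removed, and $a_i$ can enter only at step $i$. So there is no path from $X$ to $Y$ unless $X\subseteq Y$. In that case there is exactly one, whose set after step $i$ is $X\cup(Y\cap\{a_1,\dots,a_i\})$. Passing to $F_{\rm bel}$ destroys exactly the paths starting at $\emptyset$, and taking complements reverses inclusion. Apply Lemma 1. ∎

## 3. Computational complexity

**Definition 2.** A vertex with $d$ incoming arrows costs $\max(0,d-1)$ additions. The sum over all vertices is $\mathrm{cost}(A)$.

**Definition 3.** In a finite poset $(P,\le)$, a *covering pair* is a pair $x<y$ with no element strictly between them. The *reflexive Hasse graph* $H(\le):P\to P$ consists of the covering pairs and the pairs $(y,y)$.

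**Examples.**

1. In $H(\le)$, the target $y$ receives one arrow from $y$ and one for each covering pair $(x,y)$. Hence $\mathrm{cost}(H(\le))$ is the number of covering pairs.

2. In $H_i$, the target $Y$ costs $1$ if $a_i\in Y$, and $0$ otherwise. Deleting the arrows with source $\emptyset$ changes only the cost of $\{a_i\}$, which drops to $0$. Hence
$$\mathrm{cost}(F)=\mathrm{cost}(F_Q)=n2^{n-1},\qquad \mathrm{cost}(F_{\rm bel})=n2^{n-1}-n.$$

## 4. The lower bound

**Theorem 2.** *Let $(P,\le)$ be a finite poset in which any two elements $x,z$ with a common upper bound have a least upper bound $x\vee z$. Let $A$ be an M-algorithm with $P\subseteq S_0\cap S_k$ such that, for all $x,y\in P$,*

$$\text{input } x \text{ reaches output } y\iff x\le y. \tag{$*$}$$

*Then $\mathrm{cost}(A)$ is at least the number of covering pairs of $P$.*

*Proof.* List $P$ so that $x$ is earlier than $y$ whenever $x<y$. Define the *winner* $w(v)$ at a vertex $v$ to be the latest element of $P$ whose input reaches $v$. If there is none, let $w(v)$ be a fixed dummy symbol, earlier than all of $P$. Call an arrow $u\to v$ *losing* if $w(u)\neq w(v)$. At a vertex with incoming arrows, the winner is the latest of the winners at its predecessors, so at least one incoming arrow is not losing. Thus there are at most $\mathrm{cost}(A)$ losing arrows.

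Given a covering pair $(x,y)$, follow a path from input $x$ to output $y$. The winner is $x$ at the start and, by $(*)$, it is $y$ at the end. Let $u\to v$ be the first losing arrow on the path. Then $w(u)=x$, and $z=w(v)$ is later than $x$, so $z\not\le x$. Input $z$ reaches output $y$ through $v$, so $z\le y$. Therefore $x\vee z$ exists and $x<x\vee z\le y$, which forces $x\vee z=y$. The arrow thus determines the pair:

$$(x,y)=\bigl(w(u),\ w(u)\vee w(v)\bigr).$$

Hence distinct covering pairs give distinct losing arrows. ∎

**Corollary 1** (Theorems 6 and 7 of [Kennes-Smets 90]). *Let $(P,\le)$ be a finite lattice or, more generally, a finite poset in which every nonempty upper bounded subset has a least upper bound. Every M-algorithm $A$ computing $M^{\le}$ satisfies*

$$\mathrm{cost}(A)\ge\mathrm{cost}(H(\le)).$$

*Proof.* Lemma 1 gives $(*)$, and the right-hand side is the number of covering pairs. ∎

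**Example.** List the subsets of $\{a,b\}$ as $\emptyset,a,b,ab$. The four additions below compute $M^{\subseteq}f$, with outputs $f(\emptyset),p,q,s$. Copying steps are omitted.

| addition | loser | winner | covering pair |
|---|---|---|---|
| $p=f(\emptyset)+f(a)$ | $\emptyset$ | $a$ | $(\emptyset,a)$ |
| $q=f(\emptyset)+f(b)$ | $\emptyset$ | $b$ | $(\emptyset,b)$ |
| $r=p+f(b)$ | $a$ | $b$ | $(a,ab)$ |
| $s=r+f(ab)$ | $b$ | $ab$ | $(b,ab)$ |

The third row shows the role of the least upper bound. The element $a$ never plays against $ab$, but its defeat by $b$ identifies $ab=a\vee b$.

**Remark 1.** The proof makes no use of the layers. It applies to any finite acyclic network which satisfies $(*)$ and whose inputs have no incoming arrows. So the same bound holds for circuits of binary OR gates, a model that [Boyar-Find 15] also treat in the Boolean case.

**Remark 2.** As Kennes and Smets note, the hypothesis on least upper bounds cannot be dropped. Take two minimal and two maximal elements, with all four covering pairs between them. Three additions suffice: add the two lower values, then add the result to each upper value.

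## 5. Application: optimality of the fast Möbius transforms

**Corollary 2** (Corollaries 1 and 2 and Theorem 8 of [Kennes-Smets 90]). *$F$, $F_{\rm bel}$ and $F_Q$ have the least cost among the M-algorithms computing $M^{\subseteq}$, $M^B$ and $M^{\supseteq}$ respectively.*

*Proof.* The covering pairs of $(\wp\Omega,\subseteq)$ are the $n2^{n-1}$ pairs $(X,X\cup\{a_i\})$ with $a_i\notin X$. The lattice $(\wp\Omega,\supseteq)$ has the same number. Corollary 1 therefore gives the lower bound $n2^{n-1}$ for $M^\subseteq$ and for $M^\supseteq$.

For $M^B$, let $P$ be the set of nonempty subsets of $\Omega$, ordered by inclusion. Unions are least upper bounds in $P$, and Lemma 1 gives $(*)$ for any M-algorithm computing $M^B$. Only the $n$ covering pairs $(\emptyset,\{a_i\})$ have been removed, so Theorem 2 gives the lower bound $n2^{n-1}-n$.

By Theorem 1 and the costs found in section 3, the fast transforms attain these bounds. ∎

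## Conclusions

The optimality theorem rests on two facts. An M-algorithm has no more losing arrows than additions, and, when upper bounded pairs have least upper bounds, each covering pair has a losing arrow of its own.

Like the original theorem, the result concerns algorithms that only copy and add. It makes no claim about general linear algorithms, in which unwanted terms may be introduced and later cancelled, so that $(*)$ can fail.

## References

[Boyar-Find 15] J. Boyar and M. G. Find, Cancellation-free circuits in unbounded and bounded depth. *Theoretical Computer Science* 590 (2015). arXiv:1305.3041.

[Kennes 92] R. Kennes, Computational aspects of the Möbius transformation of graphs. *IEEE Transactions on Systems, Man, and Cybernetics* 22 (1992), 201–223.

[Kennes-Smets 90] R. Kennes and P. Smets, Computational aspects of the Möbius transform. *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990. Posted on arXiv in April 2013.

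[Knuth 98] D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*, second edition. Addison-Wesley, 1998.

[Selezneva 13] S. N. Selezneva, Lower bound on the complexity of finding polynomials of Boolean functions in the class of circuits with separated variables. *Computational Mathematics and Modeling* 24 (2013).

[Yates 37] F. Yates, *The Design and Analysis of Factorial Experiments*. Imperial Bureau of Soil Science, 1937.
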